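\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oS}{\overline{S}}
\newcommand{\uS}{\underline{S}}

\begin{document}
\title{A Spectral Chain Rule that Fails on $n^{\sqrt{2}+o(1)}$ Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral entropy rates of arbitrary sequences of quantum states obey chain rule inequalities. We consider an inequality of the same kind for four systems, which holds for classical sources and for i.i.d. quantum sources. It is shown to fail, by an arbitrarily large amount, for a sequence of states on $n^{\sqrt2+o(1)}$ qubits. For sources on $O(n)$ qubits it therefore fails at every order $n^\nu$ with $0<\nu<1/\sqrt2$, beyond the scale $\sqrt n$ of i.i.d. fluctuations. The same construction gives states of $O(n)$ qubits with modular commutator at least $n^{\sqrt2-o(1)}$. The states are built from sum-of-squares composition formulas. For encodings of the type used, a sharp quadratic lower bound is proved when the smallest ranks are bounded. Whether the inequality holds at order $n$ for all finite-state sources is left open. We show that a proof would give a superlinear lower bound for composition formulas over every odd prime field.
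\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{or} a memoryless source each subsystem has a single entropy, and relations between entropies may be added and subtracted freely. For a general source the entropy is replaced by the sup- and inf-spectral rates of Han \& Verd\'u \cite{verdu94,han}. In the classical case a simple calculus survives. All the self-informations are random variables on one probability space, so each identity between them gives inequalities between the rates.

The quantum rates were introduced by Nagaoka \& Hayashi \cite{nagaoka}. Bowen \& Datta \cite{bd} proved the chain rules, strong subadditivity and the Araki--Lieb inequalities for them. These inequalities concern two or three systems, and need no bound on the dimension. It is natural to ask how much more of the classical calculus can be recovered, and how large a source must be before it breaks down. A simple test is the identity
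\begin{align}
&S(B|AE)+S(C|BE)+S(A|CE)\nonumber\\
&\qquad=S(A|BE)+S(B|CE)+S(C|AE), \label{eq:identity}
\end{align}
which uses only the chain rule. Its spectral form is
\begin{align}
&\oS(B|AE)+\uS(C|BE)+\uS(A|CE)\nonumber\\
&\qquad\leq\oS(A|BE)+\oS(B|CE)+\oS(C|AE), \label{eq:cyclic}
\end{align}
and we call this the \textit{cyclic chain rule}.

The difficulty is that the spectral projections of overlapping subsystems need not commute. The closest earlier result is that of Collins \cite{collins}, who disproved the multiparty typicality and simultaneous smoothing conjectures \cite{df}. His example is i.i.d., and so satisfies (\ref{eq:cyclic}) with equality. Some classical inequalities are also known to fail for the von Neumann entropy itself \cite{sun,fanizza}, whereas (\ref{eq:identity}) holds for every state. The non-commutativity is measured by the modular commutator of Kim, Shi, Kato \& Albert \cite{kim,gass}. For $n$ copies of a state it is linear in $n$, in keeping with entropy fluctuations of size $\sqrt n$. One might therefore expect such effects on $n$ qubits to be confined to order $\sqrt n$.

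In this paper we show that they are not. Any sum-of-squares composition formula over an odd prime field is converted into a counterexample to (\ref{eq:cyclic}), with a number of qubits proportional to the length of the formula. The formulas of Hrube\v{s} \cite{hrubes} and Gaspers \cite{gaspers} then give a counterexample on $n^{\sqrt2+o(1)}$ qubits (Proposition \ref{prop:main}), failure for finite-state sources at all orders $n^\nu$ with $0<\nu<1/\sqrt2$ (Corollary \ref{cor:finite}), and a superlinear modular commutator (Proposition \ref{prop:J}). Proposition \ref{prop:lower} shows that the square-root barrier is real for encodings whose smallest ranks are bounded. We do not decide (\ref{eq:cyclic}) at order $n$ for finite-state sources, but Corollary \ref{cor:barrier} shows what a proof would entail.

\section{Preliminaries}

\subsection{Spectral Rates}

All Hilbert spaces are finite dimensional, logarithms are natural, and $\tau$ denotes a maximally mixed state. A sequence of states is \textit{finite-state} if its $n$th term acts on $O(n)$ qubits. For states $\rho_n$ and positive operators $\omega_n$ let
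\begin{equation}
\Theta_n(\gamma)=\max_{0\leq T\leq I}\Tr\big[T(\rho_n-e^{n\gamma}\omega_n)\big]. \label{eq:theta}
\end{equation}
The maximum is attained by the spectral projection $\{\rho_n\geq e^{n\gamma}\omega_n\}$ \cite[Lemma 1]{bd}. The divergence rates of \cite{bd} are
\begin{align*}
\overline D(\rho\|\omega)&=\inf\{\gamma:\Theta_n(\gamma)\to0\},\\
\underline D(\rho\|\omega)&=\sup\{\gamma:\Theta_n(\gamma)\to1\},
\end{align*}
and the conditional entropy rates are
\begin{align*}
\oS(A|B)&=-\underline D(\rho^{AB}\|I^A\otimes\rho^B),\\
\uS(A|B)&=-\overline D(\rho^{AB}\|I^A\otimes\rho^B).
\end{align*}
Replacing $e^{n\gamma}$ by $e^{n^\nu\gamma}$ in (\ref{eq:theta}) defines the rates \textit{of order} $n^\nu$. When the ordinary rates vanish, the case $\nu=1/2$ gives second-order rates of the kind studied in \cite{hayashi}.

\subsection{Sums of Squares}

Throughout, $p$ is an odd prime. Let $b_p(n)$ be the least number of terms in a polynomial identity
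\begin{equation}
\Big(\sum_{i=1}^n y_i^2\Big)\Big(\sum_{j=1}^n y_j'^2\Big)=\sum_h F_h(y,y')\,F'_h(y,y') \label{eq:sos}
\end{equation}
where the $F_h$ and $F_h'$ are bilinear forms over $\F_p$. Expanding the left side gives $b_p(n)\leq n^2$. Setting $y'=(1,0,\dots,0)$ leaves a quadratic form of rank $n$, so $b_p(n)\geq n/2$.

Hrube\v{s} \cite{hrubes} proved that $b_p(n)=O(n^{1.62})$. Gaspers \cite[Theorem 35]{gaspers} gave an identity (\ref{eq:sos}) with integer coefficients and $n^{\sqrt2+o(1)}$ terms. Reducing it modulo $p$ gives
\begin{equation}
b_p(n)\leq n^{\sqrt2+o(1)}. \label{eq:gaspers}
\end{equation}
The exponent $\sqrt2$ enters this paper only through (\ref{eq:gaspers}).

\subsection{Two Lemmas}

The first lemma is the polarized form of (\ref{eq:sos}). Identities of this shape appear in \cite{gaspers} as decompositions of the crossing test.

\begin{lemma}
\label{lem:cross}
Let $\cR$ be a commutative $\F_p$-algebra, let $\ell$ be a multiple of $n$, and put $N=2(\ell/n)b_p(n)$. There are bilinear maps $\alpha,\alpha',\beta,\beta'$ with values in $\cR^N$ such that
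\begin{equation}
(s\cdot\xi)(t\cdot\eta)=\alpha(s,\eta)\cdot\alpha'(\xi,t)+\beta(s,t)\cdot\beta'(\xi,\eta) \label{eq:cross}
\end{equation}
for all $s,\xi\in\cR^n$ and $t,\eta\in\cR^\ell$.
\end{lemma}
\begin{IEEEproof}
Suppose $\ell=n$. Substitute $y=s+\xi$ and $y'=t+\eta$ in (\ref{eq:sos}), and keep the part of degree one in each of the four vectors. The left side gives $4(s\cdot\xi)(t\cdot\eta)$. The $h$th term on the right gives
\begin{align*}
&F_h(s,\eta)F'_h(\xi,t)+F'_h(s,\eta)F_h(\xi,t)\\
&\quad+F_h(s,t)F'_h(\xi,\eta)+F'_h(s,t)F_h(\xi,\eta).
\end{align*}
Division by $4$ yields (\ref{eq:cross}) as a polynomial identity over $\F_p$, and hence over $\cR$. For general $\ell$, split $t$ and $\eta$ into blocks of length $n$ and add the identities for the blocks.
\end{IEEEproof}

The second lemma evaluates the rates of a superposition. It is an instance of the observation of Almheiri, Dong \& Swingle \cite{ads} that entropy acts as a linear operator on a small subspace.

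\begin{lemma}
\label{lem:super}
Let $\phi$ be a unit vector and $\{|i\rangle\}$ an orthonormal basis in a fixed space, and let $\mathcal I=\{i:\langle i|\phi\rangle\neq0\}$. Let $\mathcal N_n$ be CPTP maps and $\omega_n\geq0$. Suppose the states $\rho_{n,i}=\mathcal N_n(|i\rangle\langle i|)$, $i\in\mathcal I$, have mutually orthogonal support projections $\Pi_{n,i}$, and that
\begin{equation}
\omega_n\Pi_{n,i}=c_i\,e^{nh_i}\rho_{n,i} \label{eq:ratio}
\end{equation}
with $c_i>0$ and $h_i$ independent of $n$. Then $\rho_n=\mathcal N_n(|\phi\rangle\langle\phi|)$ satisfies
\begin{equation*}
-\underline D(\rho\|\omega)=\max_{i\in\mathcal I}h_i,\qquad -\overline D(\rho\|\omega)=\min_{i\in\mathcal I}h_i .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Restrict the input space to the span of the $|i\rangle$ with $i\in\mathcal I$. Fix $\gamma$ different from every $-h_i$, and let $P$ project onto those $|i\rangle$ with $\gamma+h_i<0$. It suffices to show that
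\begin{equation}
\Theta_n(\gamma)\to\langle\phi|P|\phi\rangle. \label{eq:limit}
\end{equation}

Let $T$ be the sum of the $\Pi_{n,i}$ with $\gamma+h_i<0$. The operator $\mathcal N_n^\dagger(T)$ lies between $0$ and $I$ and has the same diagonal as $P$, so it equals $P$. By (\ref{eq:ratio}) we have $e^{n\gamma}\Tr[T\omega_n]\to0$. Hence $\liminf\Theta_n(\gamma)\geq\langle\phi|P|\phi\rangle$.

Now let $T_n$ attain the maximum in (\ref{eq:theta}), so that $\Tr[T_n\omega_n]\leq e^{-n\gamma}$. By (\ref{eq:ratio}) the product $\omega_n\Pi_{n,i}$ is self-adjoint, so its factors commute and $\omega_n\geq c_ie^{nh_i}\rho_{n,i}$. Thus $\Tr[T_n\rho_{n,i}]\to0$ whenever $\gamma+h_i>0$. It follows that $\mathcal N_n^\dagger(T_n)(I-P)\to0$, and
\begin{equation*}
\limsup\Theta_n(\gamma)\leq\limsup\Tr[T_n\rho_n]\leq\langle\phi|P|\phi\rangle .
\end{equation*}
\end{IEEEproof}

\section{Two-Key Encodings}

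We wish to store a small quantum system $L$ so that its entropy is governed by one observable when one classical key is known, and by an incompatible observable when another is known.

\begin{definition}
\label{def:enc}
Let $\{|\hat b\rangle\}$ and $\{|a\rangle\}$ be orthonormal bases of $L$, called the $X$ and $Z$ bases. A two-key encoding consists of a random pair $(x,z)$ with finite support $\cW$, a space $M$ of dimension $D$, and isometries $V_{xz}:L\otimes M\to Q$, such that the maps $\cE_{xz}(\sigma)=V_{xz}(\sigma\otimes\tau)V_{xz}^\dagger$ obey
\begin{align}
\E[\cE_{xz}(\sigma)\,|\,x]&=\sum_b\langle\hat b|\sigma|\hat b\rangle\frac{\Pi_{x,b}}{r_X(b)D}, \label{eq:givenx}\\
\E[\cE_{xz}(\sigma)\,|\,z]&=\sum_a\langle a|\sigma|a\rangle\frac{\Pi'_{z,a}}{r_Z(a)D} \label{eq:givenz}
\end{align}
for all $\sigma$. Here, for each $x$, the $\Pi_{x,b}$ are mutually orthogonal projections of rank $r_X(b)D$, and likewise for the $\Pi'_{z,a}$. The numbers $r_X(b)$ and $r_Z(a)$ are the ranks of the encoding.
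\end{definition}

Taking $\sigma$ to be a basis state shows that
\begin{equation}
\begin{split}
V_{xz}(|\hat b\rangle\otimes M)&\subseteq\mathrm{ran}\,\Pi_{x,b},\\
V_{xz}(|a\rangle\otimes M)&\subseteq\mathrm{ran}\,\Pi'_{z,a}
\end{split} \label{eq:support}
\end{equation}
for every $(x,z)\in\cW$.

\subsection{Encodings from Sums of Squares}

Fix $K\geq1$. Let $\cR=\F_p[\lambda]/(\lambda^K)$ and $m=|\cR|=p^K$. Put $\chi(a)=\exp(2\pi i\,a_{K-1}/p)$, where $a_{K-1}$ is the coefficient of $\lambda^{K-1}$ in $a$. The character $\chi$ is nontrivial on every nonzero ideal, so the maps $a\mapsto\chi(ab)$, $b\in\cR$, are the distinct additive characters of $\cR$.

On $L=\mathbb C^{\cR}$ define $Z^a|c\rangle=\chi(ac)|c\rangle$ and $X^a|c\rangle=|c+a\rangle$, so that
\begin{equation*}
Z^aX^{a'}=\chi(aa')X^{a'}Z^a .
\end{equation*}
Vector exponents denote tensor products. The $Z$ basis is $\{|a\rangle\}$. The $X$ basis consists of the vectors $|\hat b\rangle=m^{-1/2}\sum_c\chi(-bc)|c\rangle$, for which $X^a|\hat b\rangle=\chi(ab)|\hat b\rangle$.

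The encoding applies a controlled $Z$ and a controlled $X$ to $L$. Each key holder must be able to undo one of these last, so their commutator has to be cancelled. By Lemma \ref{lem:cross} it splits into two short pieces. One is absorbed by the mixed register $M$, and the other by a mask shared between the keys. Such masks are familiar from conditional disclosure of secrets and non-local quantum computation \cite{gikm,allerstorfer}.

\begin{proposition}
\label{prop:enc}
Let $\ell$ and $N$ be as in Lemma \ref{lem:cross}, and let $\Delta$ be a diagonal $\ell\times\ell$ matrix over $\cR$. Put $g_0=m^{1+n+\ell}$ and $g=g_0m^N$. There is a two-key encoding with $D=m^N$, $\dim Q=g_0D$ and
\begin{equation}
r_X(b)=m^n\,|(b-\Delta)\cR^\ell|,\qquad r_Z(a)=m^\ell\,|a\cR|^n . \label{eq:ranks}
\end{equation}
Each key is uniform on the group $\mathcal G=\cR^{1+n+\ell+N}$ of order $g$, and the pair is uniform on $gg_0$ values. Moreover $\E[\cE_{xz}(\sigma)]=\tau$ for every state $\sigma$.
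\end{proposition}
\begin{IEEEproof}
Choose $s_0,t_0\in\cR$, $s,w\in\cR^n$, $t,v\in\cR^\ell$ and $u\in\cR^N$ independently and uniformly. Set
\begin{equation*}
w'=w+t_0s,\quad v'=v+s_0t,\quad u'=u+\beta(s,t),
\end{equation*}
and take the keys to be
\begin{equation*}
x=(s_0,s,v,u),\qquad z=(t_0,t,w',u').
\end{equation*}
The variables $s_0,t_0,s,t,w',v',u'$ are also independent and uniform, and the two keys together determine all the variables. This gives the stated distributions.

Let $M=\mathbb C^{\cR^N}$. For $\xi\in\cR^n$ and $\eta\in\cR^\ell$ define unitaries on $L\otimes M$ by
\begin{align*}
S_{\xi\eta}&=Z^{s_0+s\cdot\xi}\otimes Z^{-\alpha(s,\eta)},\\
T_{\xi\eta}&=\chi(-t\cdot\Delta\eta)\,X^{t_0+t\cdot\eta}\otimes X^{\alpha'(\xi,t)} .
\end{align*}
Write $\beta'$ for $\beta'(\xi,\eta)$. By (\ref{eq:cross}), the product $S_{\xi\eta}T_{\xi\eta}$ equals $T_{\xi\eta}S_{\xi\eta}$ times the phase
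\begin{equation*}
\chi\big(s_0t_0+t_0\,s\cdot\xi+s_0\,t\cdot\eta+\beta(s,t)\cdot\beta'\big).
\end{equation*}
Let $Q$ consist of registers for $\xi$ and $\eta$ together with $L\otimes M$. Define $V_{xz}$ to be $m^{-(n+\ell)/2}$ times
\begin{equation}
\sum_{\xi,\eta}\chi(w\cdot\xi+v\cdot\eta+u\cdot\beta')\,|\xi,\eta\rangle\otimes S_{\xi\eta}T_{\xi\eta}. \label{eq:V1}
\end{equation}
Up to the global phase $\chi(s_0t_0)$, this sum is equal to
\begin{equation}
\sum_{\xi,\eta}\chi(w'\cdot\xi+v'\cdot\eta+u'\cdot\beta')\,|\xi,\eta\rangle\otimes T_{\xi\eta}S_{\xi\eta}. \label{eq:V2}
\end{equation}

Condition on $x$, so that $t_0,t,w$ remain independent and uniform. In (\ref{eq:V1}) the factors $\chi(v\cdot\eta+u\cdot\beta')S_{\xi\eta}$ form a controlled unitary on $Q$ which depends only on $x$. It does not affect the form of (\ref{eq:givenx}), and we remove it. Averaging over $w$ then deletes all terms that are off-diagonal in $\xi$. In the remaining terms $M$ is conjugated by $X^{\alpha'(\xi,t)}$, which does not depend on $\eta$ and fixes $\tau$. Thus $M$ and the $\xi$ register are maximally mixed and independent of the rest. On the rest, the isometry is
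\begin{equation*}
|\hat b\rangle\mapsto\chi(t_0b)\,m^{-\ell/2}\sum_\eta\chi\big(\eta\cdot(b-\Delta)t\big)|\eta\rangle\otimes|\hat b\rangle .
\end{equation*}
Averaging over $t_0$ deletes the terms off-diagonal in $b$. Averaging over $t$ leaves the $\eta$ register in a uniform mixture of $|(b-\Delta)\cR^\ell|$ orthonormal vectors. The states for different $b$ are orthogonal on $L$. This proves (\ref{eq:givenx}) with the stated rank.

Next condition on $z$, so that $s_0,s,v'$ are independent and uniform. Remove from (\ref{eq:V2}) the controlled unitary $\chi(w'\cdot\xi+u'\cdot\beta')T_{\xi\eta}$, which depends only on $z$. Averaging over $v'$ makes the $\eta$ register diagonal. The operator $Z^{-\alpha(s,\eta)}$ does not depend on $\xi$, so $M$ and the $\eta$ register are now maximally mixed and independent of the rest. What remains is
\begin{equation*}
|a\rangle\mapsto\chi(s_0a)\,m^{-n/2}\sum_\xi\chi(\xi\cdot as)|\xi\rangle\otimes|a\rangle,
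\end{equation*}
and averaging over $s_0$ and $s$ gives (\ref{eq:givenz}).

Finally, suppose neither key is known. Averaging over $w$ and $v$ in (\ref{eq:V1}) makes both $\xi$ and $\eta$ classical and uniform. The register $M$ stays maximally mixed, and averaging over $s_0$ and $t_0$ depolarizes $L$ completely.
\end{IEEEproof}

\subsection{A Quadratic Lower Bound}

For $K=1$, $\ell=n$ and $\Delta=0$, each basis has one vector of rank $p^n$, and all the others have rank $p^{2n}$. One might hope to lower the smaller rank to a constant. The next proposition shows that the keys would then need quadratic length. Its proof follows a random walk on the keys, in the spirit of the arguments of Arora, Barak \& Steurer \cite{abs}.

\begin{proposition}
\label{prop:lower}
Suppose a two-key encoding has basis vectors $|\hat b_0\rangle$ and $|a_0\rangle$ with $|\langle\hat b_0|a_0\rangle|=c\in(0,1)$ and $r_X(b_0),r_Z(a_0)\leq R$, and that all its other ranks are at least $e^n$. If $n\geq8\log(3/(1-c^2))$, then
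\begin{equation}
\log|\cW|\geq\frac{n^2}{32\log(2R/c)}-n . \label{eq:lower}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Choose phases so that $\langle\hat b_0|a_0\rangle=c$, and define random isometries from $M$ to $Q$ by
\begin{equation*}
\Psi=V_{xz}(|\hat b_0\rangle\otimes I),\qquad\Phi=V_{xz}(|a_0\rangle\otimes I).
\end{equation*}
For random operators put $\langle F,G\rangle=\E\,\Tr[F^\dagger G]/D$. Let $\epsilon=e^{-n/2}$ and $\delta=e^{-n/4}$. As $|a_0\rangle-c|\hat b_0\rangle$ is orthogonal to $|\hat b_0\rangle$, (\ref{eq:givenx}) gives
\begin{align}
\E[\Psi\Psi^\dagger|x]&=\Pi_{x,b_0}/r_X(b_0), \label{eq:low}\\
\E[(\Phi-c\Psi)(\Phi-c\Psi)^\dagger|x]&\leq\epsilon^2I. \label{eq:spread}
\end{align}

For $w\in\cW$ let $W_w$ be the value of $\Psi$ at $w$, a fixed isometry. Suppose the $C_w$ are random operators on $M$ with $\|C_w\|\leq f(x,w)$. Applying the Cauchy--Schwarz inequality and (\ref{eq:spread}) to each term, conditionally on $x$, gives
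\begin{equation}
\Big|\Big\langle\Phi-c\Psi,\sum_wW_wC_w\Big\rangle\Big|\leq\epsilon\,\E\sum_wf(x,w). \label{eq:cs}
\end{equation}
The analogues of (\ref{eq:low})--(\ref{eq:cs}), with $z$ in place of $x$ and with $\Psi$ and $\Phi$ exchanged, hold for the same $W_w$.

Let $\mu=c/(2R)$ and $j_0=\lfloor n/(8\log(1/\mu))\rfloor$. We claim that for each $j\leq j_0$ there is an operator $G=\sum_wW_wF_w^\dagger$ with
\begin{equation}
\sum_w\|F_w\|\leq1,\quad\|F_w\|\leq\delta^j,\quad\frac{|\E\,\Tr\, G|}{D}\geq\mu^j . \label{eq:claim}
\end{equation}
Here the $F_w$ depend only on $x$ and map $M$ into $\mathrm{ran}\,\Pi_{x,b_0}$ when $j$ is even. They depend only on $z$ and map into $\mathrm{ran}\,\Pi'_{z,a_0}$ when $j$ is odd. For $j=0$ take $F_w=\Pr(w|x)W_w$.

Suppose the claim holds for an even $j<j_0$; the odd case is symmetric. Put $f(x,w)=\|F_w\|$, $C_w=F_w^\dagger\Psi$ and $\Gamma=G\Psi=\sum_wW_wC_w$. By (\ref{eq:low}) we have $|\langle\Psi,\Gamma\rangle|\geq\mu^j/R$, and so (\ref{eq:cs}) gives
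\begin{equation*}
|\langle\Phi,\Gamma\rangle|\geq2\mu^{j+1}-\epsilon .
\end{equation*}
Let $\bar f(z,w)=\E[f(x,w)|z]$. Call $w$ heavy for $z$ if $\bar f(z,w)>\delta^{j+1}$, and let $\Gamma'$ be the part of $\Gamma$ coming from heavy $w$. For these $w$ the norm $\|C_w\|$ is bounded both by $f(x,w)$ and by $\bar f(z,w)/\delta$. The two versions of (\ref{eq:cs}) therefore give
\begin{equation*}
|\langle\Phi-c\Psi,\Gamma'\rangle|\leq\epsilon,\qquad|\langle\Psi-c\Phi,\Gamma'\rangle|\leq\epsilon/\delta .
\end{equation*}
Since $(1-c^2)\Phi=(\Phi-c\Psi)+c(\Psi-c\Phi)$, we find
\begin{equation*}
|\langle\Phi,\Gamma-\Gamma'\rangle|\geq2\mu^{j+1}-\frac{3\epsilon}{\delta(1-c^2)}\geq\mu^{j+1},
\end{equation*}
because the subtracted term is at most $e^{-n/8}\leq\mu^{j+1}$. Now take $\E[(\Gamma-\Gamma')\Phi^\dagger|z]$ as the new $G$. Its coefficient $F_w$ is zero for heavy $w$, and is $\E[\Phi C_w^\dagger|z]$ otherwise, with norm at most $\bar f(z,w)\leq\delta^{j+1}$. This proves (\ref{eq:claim}) for $j+1$.

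At $j=j_0$, (\ref{eq:claim}) gives $e^{-n/8}\leq\mu^{j_0}\leq|\cW|\delta^{j_0}$. Hence $\log|\cW|\geq j_0n/4-n/8$, which implies (\ref{eq:lower}).
\end{IEEEproof}

For bounded $R$ the order $n^2$ is attained. Take $K=1$ and $D=1$. Let $\xi,\eta$ range over the vectors of $\F_p^{n+1}$ with first coordinate $1$. For uniform $s,t\in\F_p^{n+1}$ and a uniform matrix $u$, put
\begin{equation*}
V_{xz}=p^{-n}\sum_{\xi,\eta}\chi(\xi^Tu\eta)\,|\xi,\eta\rangle\otimes Z^{s\cdot\xi}X^{t\cdot\eta}
\end{equation*}
with $x=(s,u)$ and $z=(t,u+st^T)$. The calculation in Proposition \ref{prop:enc} applies, except that the idle register now stays pure. The ranks are $1$ for the label $0$ and $p^n$ for every other label, and $\log|\cW|=O(n^2)$.

\section{The Cyclic Chain Rule}

\subsection{Classical and i.i.d. Sources}

For an i.i.d. quantum source both conditional rates equal the conditional von Neumann entropy, by the quantum Stein lemma and its strong converse \cite{nagaoka}. Then (\ref{eq:cyclic}) reduces to (\ref{eq:identity}).

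For a classical source, $\oS(A|B)$ and $\uS(A|B)$ are the limits superior and inferior in probability of $-\frac1n\log P_n(a|b)$. At every point of positive probability,
\begin{equation*}
P(b|ae)P(c|be)P(a|ce)=P(a|be)P(b|ce)P(c|ae).
\end{equation*}
Solving for $P(b|ae)$ and applying the union bound to the other five factors gives (\ref{eq:cyclic}) whenever the rates are finite. No bound on the alphabets is needed.

\subsection{A Counterexample}

Define $k(a)\in\{0,\dots,K\}$ by $|a\cR|=p^{k(a)}$, and assign to the basis vectors of $L$ the levels
\begin{equation*}
h_Z(a)=k(a),\qquad h_X(b)=K-k(b).
\end{equation*}
The next lemma is a many-level form of Hardy's paradox \cite{hardy}.

\begin{lemma}
\label{lem:hardy}
There is a unit vector $\phi\in L\otimes L$ with the following property. Measure each factor in the $X$ or $Z$ basis, and subtract the level of the first outcome from that of the second. For the pairs of bases $ZZ$ and $XX$ the result lies in $\{-1,0\}$. For $XZ$ it lies in $\{0,1\}$. For $ZX$ each of the values $0,\dots,K$ has positive probability.
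\end{lemma}
\begin{IEEEproof}
The elements with $k(a)\leq j$ form an ideal of order $p^j$, whose annihilator is the ideal of order $p^{K-j}$. Hence
\begin{equation*}
d_j:=p^{-j/2}\sum_{h_Z(a)\leq j}|a\rangle=p^{-(K-j)/2}\sum_{h_X(b)\geq j}|\hat b\rangle .
\end{equation*}
With $\theta=p^{-1/2}$, define
\begin{align*}
e_0&=(1-\theta^2)d_0,& e_j&=d_j-\theta d_{j-1}\quad(0<j\leq K),\\
f_K&=(1-\theta^2)d_K,& f_j&=d_j-\theta d_{j+1}\quad(0\leq j<K),
\end{align*}
and $e_{K+1}=f_{-1}=0$. Then $e_j$ is supported on level $j$ of the $Z$ basis, and $f_j$ on level $j$ of the $X$ basis. Expanding in the $d_j$ shows that
\begin{equation*}
\psi_j:=e_j-\theta e_{j+1}=f_j-\theta f_{j-1}\qquad(0\leq j\leq K).
\end{equation*}
Thus $\psi_j$ has $Z$ levels in $\{j,j+1\}$ and $X$ levels in $\{j-1,j\}$. Let $\phi$ be the normalization of
\begin{equation*}
\sum_{j=0}^K\psi_j\otimes e_j=\sum_{j=0}^K(f_j-\theta f_{j-1})\otimes e_j=\sum_{j=0}^Kf_j\otimes\psi_j .
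\end{equation*}
The first expression gives the statements for $ZZ$ and $XZ$, and the last gives that for $XX$.

Applying $\langle0|\otimes I$ to the first expression leaves $(1-\theta^2)^2|0\rangle$. In particular the sum is nonzero. The first $Z$ outcome can therefore be $0$, which has level $0$, and then every $X$ outcome on the second factor has positive probability.
\end{IEEEproof}

\begin{proposition}
\label{prop:main}
For every odd prime $p$ and every $K\geq2$ there is a sequence of states $\rho_n^{ABCE}$ on
\begin{equation*}
O_{p,K}\big(b_p(n)\big)\leq n^{\sqrt2+o(1)}
\end{equation*}
qubits such that:
\begin{enumerate}
\item The sup- and inf-rates of all six conditional entropies in (\ref{eq:identity}) are finite.
\item The left side of (\ref{eq:cyclic}) exceeds the right side by at least $(K-1)\log p$.
\item $\oS(B|AE)-\uS(B|AE)\geq K\log p$, while the corresponding difference for each of the other five is at most $\log p$.
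\end{enumerate}
\end{proposition}
\begin{IEEEproof}
In Proposition \ref{prop:enc} take $\ell=(m-1)n$, and let each nonzero element of $\cR$ occur $n$ times on the diagonal of $\Delta$. Put $\kappa_X=\sum_{c\in\cR}k(c)$ and $\kappa_Z=K(m-1)$. As $\sum_{c\neq0}k(b-c)=\kappa_X-k(b)$, the ranks (\ref{eq:ranks}) become
\begin{equation}
r_X(b)=p^{n(\kappa_X+h_X(b))},\quad r_Z(a)=p^{n(\kappa_Z+h_Z(a))}. \label{eq:levels}
\end{equation}

Encode the two factors of the vector $\phi$ of Lemma \ref{lem:hardy} independently, with keys $(x,z)$ and $(x',z')$, and give both outputs to $E$. Choose $\mu_0,\dots,\mu_3\in\mathcal G$ independently and uniformly, and distribute the classical data
\begin{align*}
A&:\ (z,\ \mu_0,\ \mu_1,\ \mu_3+z'),\\
B&:\ (x,\ \mu_0,\ \mu_2,\ \mu_1+x'),\\
C&:\ (x,\ \mu_0+z,\ \mu_3,\ \mu_2+z').
\end{align*}
In addition, let each of $A$, $B$ and $C$ share with $E$ a maximally entangled state of Schmidt rank $g^2$. This defines $\rho_n^{ABCE}$, on $O(\log g)=O_{p,K}(b_p(n))$ qubits.

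The data of one party are uniform on $g^4$ values. They amount to one key of the first encoding, namely $z$ for $A$ and $x$ for $B$ or $C$, and to variables independent of all the keys. The data of two parties are uniform on $g^6g_0$ values. They amount to both keys of the first encoding, one key of the second, and variables independent of all the keys. The key of the second encoding is $x'$ for $AB$, and $z'$ for $BC$ or $CA$.

Fix distinct $U,W\in\{A,B,C\}$. Let $|i\rangle$ run over the basis belonging to the key held by $W$, with ranks $r(i)$. Let $|j\rangle$ run over the basis belonging to the key of the second encoding held by $UW$, with ranks $r'(j)$. The construction defines a CPTP map $\mathcal N_n$ from $L\otimes L$ to $UWE$, which takes $\phi$ to $\rho_n^{UWE}$. The images $\rho_{n,ij}$ of the vectors $|i\rangle|j\rangle$ have mutually orthogonal supports. Each has the single nonzero eigenvalue
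\begin{equation}
\frac1{g^6g_0}\cdot\frac1D\cdot\frac1{r'(j)D}\cdot\frac1{g^2}. \label{eq:eig1}
\end{equation}
The four factors come from the classical data, the first encoding, the second encoding, and the maximally entangled states.

Let $\omega_n=I^U\otimes\rho_n^{WE}$, and let $c_i$ be the probability of the outcome $i$ on the first factor of $\phi$. In $\omega_n$ the first encoding is described by (\ref{eq:givenx}) or (\ref{eq:givenz}), and the second is maximally mixed. By (\ref{eq:support}), $\omega_n$ acts on the support of $\rho_{n,ij}$ as the scalar
\begin{equation}
\frac1{g^4}\cdot\frac{c_i}{r(i)D}\cdot\frac1{g_0D}\cdot\frac1{g^4}, \label{eq:eig2}
\end{equation}
with the factors in the same order. The ratio of (\ref{eq:eig2}) to (\ref{eq:eig1}) is $c_i\,r'(j)/r(i)$. By Lemma \ref{lem:super}, the rates $\oS(U|WE)$ and $\uS(U|WE)$ are the largest and smallest values of $\frac1n\log(r'(j)/r(i))$ over the pairs with $\langle ij|\phi\rangle\neq0$.

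Put $\kappa=\kappa_X-\kappa_Z$. By (\ref{eq:levels}) and Lemma \ref{lem:hardy} these values, in units of $\log p$, are as follows.
\begin{center}
\begin{tabular}{ccc}
$U|W$ & bases & values\\ \hline
$B|A$ & $ZX$ & include $\kappa$ and $\kappa+K$\\
$A|B$ & $XX$ & within $\{-1,0\}$\\
$C|A$ & $ZZ$ & within $\{-1,0\}$\\
$B|C$, $C|B$, $A|C$ & $XZ$ & within $\{-\kappa,1-\kappa\}$
\end{tabular}
\end{center}
This gives 1) and 3). In the same units the left side of (\ref{eq:cyclic}) is at least $K-\kappa$ and the right side is at most $1-\kappa$, which gives 2).
\end{IEEEproof}

As $K$ is arbitrary, (\ref{eq:cyclic}) cannot be repaired by adding to its right side any fixed multiple of the differences $\oS-\uS$ for the other five terms.

\subsection{Finite-State Sources}

\begin{corollary}
\label{cor:finite}
For every $0<\nu<1/\sqrt2$ and every $K\geq2$ there is a finite-state sequence whose rates of order $n^\nu$ satisfy 1)--3) of Proposition \ref{prop:main}.
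\end{corollary}
\begin{IEEEproof}
Take $\rho_{\lfloor n^\nu\rfloor}$ as the $n$th state. It acts on at most $n^{\sqrt2\nu+o(1)}=o(n)$ qubits. The function $\Theta_n$ is monotonic in $\gamma$, and its limit (\ref{eq:limit}) is locally constant outside a finite set. Replacing $\lfloor n^\nu\rfloor$ by $n^\nu$ in the exponent therefore leaves the rates unchanged.
\end{IEEEproof}

The modular commutator \cite{kim} of a tripartite state is
\begin{equation*}
J=i\,\Tr\big[\rho^{ABC}\,[\log\rho^{AB},\log\rho^{BC}]\big],
\end{equation*}
where the logarithms are taken on the supports. Let $J_{\max}(q)$ be its supremum over states in which each system has at most $q$ qubits. Additivity on tensor products gives $J_{\max}(q)=\Omega(q)$. Since $\Tr[\sigma\log^2\sigma]=O(q^2)$ for a state $\sigma$ of $2q$ qubits, the Cauchy--Schwarz inequality gives $J_{\max}(q)=O(q^2)$.

\begin{proposition}
\label{prop:J}
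For each odd prime $p$ there are constants $c_p,C_p>0$ such that
\begin{equation}
J_{\max}\big(C_p\,b_p(n)\big)\geq c_p\,n^2 \label{eq:J}
\end{equation}
for all large $n$. In particular $J_{\max}(q)\geq q^{\sqrt2-o(1)}$. The systems $A$ and $C$ may be taken to be classical.
\end{proposition}
\begin{IEEEproof}
Use Proposition \ref{prop:enc} with $K=1$, $\ell=n$ and $\Delta=0$. Let $P_X=|\hat0\rangle\langle\hat0|$, $P_Z=|0\rangle\langle0|$ and $Y=i[P_X,P_Z]$. The operator $Y$ is self-adjoint, traceless and nonzero, with $\|Y\|\leq1/2$. Hence $\sigma=(I+Y)/p$ is a state of full rank. Take
\begin{equation*}
\rho^{ABC}=\E\big[\,|x\rangle\langle x|\otimes\cE_{xz}(\sigma)\otimes|z\rangle\langle z|\,\big],
\end{equation*}
which acts on $O_p(b_p(n))$ qubits.

By (\ref{eq:givenx}), (\ref{eq:support}) and (\ref{eq:ranks}), the operator $\log\rho^{AB}$ preserves the range of $V_{xz}$ in the block with keys $(x,z)$. Up to an additive constant it acts there as $V_{xz}(\Lambda_X\otimes I)V_{xz}^\dagger$, where
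\begin{equation*}
\Lambda_X=(n\log p)P_X+\sum_b\log\langle\hat b|\sigma|\hat b\rangle\,|\hat b\rangle\langle\hat b| .
\end{equation*}
Likewise $\log\rho^{BC}$ acts through the operator $\Lambda_Z$ defined from the $Z$ basis. Therefore
\begin{equation*}
J=i\,\Tr\big[\sigma[\Lambda_X,\Lambda_Z]\big]=\frac{(n\log p)^2}{p}\Tr[Y^2]+O(n),
\end{equation*}
which proves (\ref{eq:J}). The second statement follows from (\ref{eq:gaspers}).
\end{IEEEproof}

Read in the other direction, these results turn bounds on the information spectrum into lower bounds in algebra. We use the theorem of Hrube\v{s}, Wigderson \& Yehudayoff \cite{hwy}. Let a field contain $\sqrt{-1}$, and suppose that $\Omega(n^{1+\epsilon})$ squares of bilinear forms are needed to express the left side of (\ref{eq:sos}), for some $\epsilon>0$. Then non-commutative arithmetic circuits for the $n\times n$ permanent over that field have size $2^{\Omega(n)}$.

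\begin{corollary}
\label{cor:barrier}
The following implications hold.
\begin{enumerate}
\item If (\ref{eq:cyclic}) holds for all finite-state sequences, then $b_p(n)/n$ is unbounded for every odd prime $p$.
\item If $J_{\max}(q)=O(q^{2-\epsilon})$ for some $0<\epsilon<1$, then the permanent requires non-commutative circuits of exponential size over $\F_5$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
If $b_p(n)=O(n)$, the sequence in Proposition \ref{prop:main} is finite-state, which gives 1). Under the hypothesis of 2), (\ref{eq:J}) gives $b_5(n)=\Omega(n^{2/(2-\epsilon)})$. A sum of squares is a special case of the right side of (\ref{eq:sos}), and $\F_5$ contains $\sqrt{-1}$, so the theorem of \cite{hwy} applies.
\end{IEEEproof}

\section{Discussion}

The inequalities of \cite{bd} do not extend to the full classical calculus, even for four systems and for consequences of the chain rule alone. Their proofs make no use of the dimension, so no proof of that kind can give (\ref{eq:cyclic}). Nor does the restriction to finite-state sources restore (\ref{eq:cyclic}) at any order $n^\nu$ with $0<\nu<1/\sqrt2$. The largest modular commutator on $q$ qubits lies between $q^{\sqrt2-o(1)}$ and $O(q^2)$.

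The ordinary rates of finite-state sources remain undecided. Any improvement of (\ref{eq:gaspers}) improves the exponents obtained here, and composition formulas of linear length over one odd prime field would give a finite-state counterexample at order $n$. Conversely, a proof of (\ref{eq:cyclic}) for finite-state sources would exclude such formulas, and we know of no superlinear lower bound on $b_p(n)$.

\end{document}
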